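\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}

\newcommand{\A}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{An elementary proof of sparse recovery\\ for spherical harmonic expansions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Rauhut and Ward on recovering sparse spherical harmonic expansions from random samples, and save one logarithmic factor. A one-sided comparison of level sets takes the place of the restricted isometry property, and the addition theorem takes the place of uniform estimates for Jacobi polynomials.
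\end{abstract}

\section{Introduction}

Compressed sensing recovers a sparse expansion from few random samples, provided that the basis functions are not too concentrated. For the first $N$ spherical harmonics, Rauhut and Ward \cite{RW} proved that about $sN^{1/4}\log^3(s)\log(N)$ samples suffice for stable recovery at sparsity level $s$. Their proof combines three substantial theorems: Krasikov's uniform estimate for Jacobi polynomials \cite{Kr}, the restricted isometry property (RIP) of bounded orthonormal systems, proved by chaining \cite{RV,Ra}, and the recovery theorem for matrices with the RIP. The required growth estimate was later obtained by contour integration \cite{HS}, and a sharper one, suited to another sampling measure, by semiclassical analysis \cite{BDWZ}. Following Bourgain \cite{Bo}, Haviv and Regev \cite{HR} found a more elementary chaining proof of the RIP, which was extended in \cite{BDJR}. For a system bounded by $K$, the estimates in \cite{HR,BDJR} contain a factor $\log^2(K^2s)$. On the sphere $K^2\sim N^{1/4}$, so they do not give the theorem of \cite{RW} for small $s$. The recent sharp RIP bound of \cite{BIK}, proved by entropic descent, is stated for matrices with unimodular entries.

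In this note we prove the theorem from textbook identities and the inequalities of Markov, Chebyshev and Jensen. Recovery needs only a \emph{lower} bound on the sampled norm of a function, and only up to a constant. It is therefore enough to compare the measure of $\{|f|>3\lambda\}$ with the fraction of samples in $\{|f|>\lambda\}$, for each level $\lambda$ separately, and to integrate. Approximations at different levels are never combined, so there is no chaining. The growth estimate on the sphere comes from writing $|Y_\ell^k|^2$ as a Fourier coefficient of a Legendre polynomial along a circle of latitude.

\section{Background and notation}

We use the polar angle $\phi$ and the azimuth $\theta$ as coordinates on $S^2$, with $(\phi,\theta)\in B=[0,\pi]\times[0,2\pi)$. The spherical harmonics $Y_\ell^k$, $|k|\le\ell$, are orthonormal for the measure $\sin(\phi)\,d\phi\,d\theta$, and $Y_\ell^k(\phi,\theta)=e^{ik\theta}Y_\ell^k(\phi,0)$. They satisfy the addition theorem \cite{Mu},
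\begin{equation}\label{eq:addition}
\sum_{k=-\ell}^{\ell}Y_\ell^k(\xi)\overline{Y_\ell^k(\xi')}=\frac{2\ell+1}{4\pi}P_\ell(\xi\cdot\xi'),\qquad \xi,\xi'\in S^2 .
\end{equation}
Here $P_\ell$ is the Legendre polynomial with $P_\ell(1)=1$. It has the parity of $\ell$, solves Legendre's equation $((1-x^2)P_\ell')'+\ell(\ell+1)P_\ell=0$, and satisfies \cite[Chapter IV]{Sz}
\begin{equation}\label{eq:zero}
|P_\ell(0)|=\frac12\cdot\frac34\cdots\frac{\ell-1}{\ell}\quad(\ell\text{ even}),\qquad
P_\ell'(0)=\ell P_{\ell-1}(0)\quad(\ell\text{ odd}).
\end{equation}

Fix an integer $D\ge2$ and put $N=D^2$. A \emph{harmonic polynomial} with coefficient vector $c\in\C^N$ is a function
\begin{equation}\label{eq:poly}
g=\sum_{\ell=0}^{D-1}\sum_{k=-\ell}^{\ell}c_{\ell,k}Y_\ell^k .
\end{equation}
We write $\sigma_s(c)_1$ for the $\ell_1$-distance from $c$ to the vectors with at most $s$ nonzero entries, and $c_T$ for the restriction of $c$ to an index set $T$. Logarithms are natural.

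\section{Main results}

Given points $(\phi_j,\theta_j)\in B$, $j=1,\dots,m$, let $\Phi$ be the $m\times N$ matrix with entries $Y_\ell^k(\phi_j,\theta_j)$, so that $\Phi c$ lists the samples of \eqref{eq:poly}. As in \cite{RW}, let $\A$ be the diagonal matrix with entries $(\sin\phi_j)^{1/2}$.

\begin{theorem}\label{thm:main}
There are universal constants $C,\gamma>0$ with the following property. Let $s\ge1$ and $m$ be integers with
\begin{equation}\label{eq:m}
m\ge C s N^{1/4}\log^2(2s)\log(N),
\end{equation}
and let the points $(\phi_j,\theta_j)$ be independent and uniformly distributed on $B$. Then the following is true on an event of probability greater than $1-\exp(-\gamma m/(sN^{1/4}))$. For every harmonic polynomial \eqref{eq:poly} and all data $y_j=g(\phi_j,\theta_j)+\eta_j$ with $\|\eta\|_\infty\le\varepsilon$, every solution $\widehat c$ of
\begin{equation}\label{eq:l1}
\min_{z\in\C^N}\|z\|_1\quad\text{subject to}\quad\|\A\Phi z-\A y\|_2\le\sqrt m\,\varepsilon
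\end{equation}
satisfies
\begin{equation}\label{eq:error}
\|c-\widehat c\|_2\le\frac{\sigma_s(c)_1}{\sqrt s}+89\,\varepsilon .
\end{equation}
\end{theorem}

This contains \cite[Theorem 1]{RW}, which is to be read with $s,N\ge2$, since its hypothesis is otherwise empty. Indeed, $\log^2(2s)\le6\log^3(s)$ for $s\ge2$. The hypothesis $m\ge6Cs\log^3(s)N^{1/4}\log(N)$ thus implies \eqref{eq:m}, and it makes the failure probability less than $N^{-6C\gamma\log^3(s)}$.

We remark that, for this sampling measure and in the presence of noise, the exponent $1/4$ cannot be lowered. Take $g=Y_\ell^\ell$ with $\ell=D-1$. Since $|g|$ is a multiple of $(\sin\phi)^\ell$, Proposition~\ref{prop:sphere} at the equator gives $|g|^2\le\sqrt{\ell+1}\,e^{-\ell\cos^2\phi}$. If $m=o(N^{1/4}/\sqrt{\log N})$, then with probability tending to one every sample has $\cos^2\phi_j\ge\log(\ell)/\ell$. Noise of size $\varepsilon=o(1)$ can then produce $y=0$, hence $\widehat c=0$, and \eqref{eq:error} fails.

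\section{Sparse recovery via level sets}

The only property that we need of a sampling matrix $\Psi\in\C^{m\times N}$ is the lower bound
\begin{equation}\label{eq:lower}
\|z\|_2\le\frac{5}{\sqrt m}\|\Psi z\|_2+\frac{\|z\|_1}{4\sqrt s}\qquad\text{for all }z\in\C^N .
\end{equation}
This is a form of the robust null space property, and it yields recovery by a standard argument; compare \cite[Chapter 4]{FR}.

\begin{lemma}[Recovery from the lower bound]\label{lem:recovery}
If \eqref{eq:lower} holds and $\|\widehat c\|_1\le\|c\|_1$, then
\[
\|\widehat c-c\|_2\le\frac{\sigma_s(c)_1}{\sqrt s}+\frac{10}{\sqrt m}\|\Psi(\widehat c-c)\|_2 .
\]
\end{lemma}

\begin{proof}
Put $z=\widehat c-c$, and choose $T$ with $|T|\le s$ and $\|c_{T^c}\|_1=\sigma_s(c)_1$. From
\[
\|c\|_1\ge\|c+z\|_1\ge\|c_T\|_1-\|z_T\|_1+\|z_{T^c}\|_1-\|c_{T^c}\|_1
\]
we get $\|z\|_1\le2\|z_T\|_1+2\sigma_s(c)_1\le2\sqrt s\|z\|_2+2\sigma_s(c)_1$. Insert this in \eqref{eq:lower} and move $\frac12\|z\|_2$ to the left.
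\end{proof}

\begin{theorem}[Lower bound for bounded orthonormal systems]\label{thm:lower}
Let $\psi_1,\dots,\psi_N$, $N\ge2$, be orthonormal functions on a probability space $(\cM,\nu)$, with $|\psi_k|\le K$ everywhere. Let $x_1,\dots,x_m$ be independent with law $\nu$, and put $\Psi_{j,k}=\psi_k(x_j)$. If $s\ge1$ and
\begin{equation}\label{eq:mK}
m\ge C_0K^2s\log^2(2s)\log(N),
\end{equation}
where $C_0$ is a sufficiently large universal constant, then \eqref{eq:lower} holds with probability greater than $1-\exp(-2^{-16}m/(K^2s))$.
\end{theorem}

The closest earlier argument is that of Haviv and Regev \cite[Section 3]{HR}. From them we take the use of Maurey's empirical method \cite{Pi} with an accuracy proportional to the level, outside a set that is small for both the true and the empirical measure. Proving lower bounds by counting the samples above a level is the idea of the small-ball method \cite{KM}. We use it at all levels, and we approximate by the classical median of means \cite{NY}. The median has an error probability controlled by a second moment, and this keeps $K$ out of the logarithms.

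\begin{lemma}[Approximation at each level]\label{lem:approx}
Let $\cV$ be a finite set of measurable functions $\cM\to\C$ bounded by $1$, and let $r=2^L$ with an integer $L\ge1$. There are finite sets $\cH_t$ of real measurable functions, piecewise constant in $t\in(0,1]$, such that
\begin{equation}\label{eq:count}
\int_0^1\log|\cH_t|\,dt\le14L^2\log|\cV|
\end{equation}
and, for every $f$ in the convex hull of $\cV$ and every finite measure $\rho$ on $\cM$,
\begin{equation}\label{eq:approx}
\int_0^1\min_{h\in\cH_t}\rho\Big(\big|h-|f|\big|>\sqrt t\Big)\,dt\le\frac2r\max_{a\in\cV}\int|a|^2\,d\rho .
\end{equation}
\end{lemma}

\begin{proof}
Call $(a_1+\dots+a_n)/n$, with $a_i\in\cV$, an $n$-average. There are at most $|\cV|^n$ of these.
\begin{itemize}\itemsep0pt
\item For $t\le1/r$, let $\cH_t$ consist of the functions $|b|$, where $b$ is an $r$-average.
\item For $t>1/r$, let $\cH_t$ consist of the pointwise medians of $|b_1|,\dots,|b_{2L-1}|$, where the $b_i$ are $n$-averages with $n=\lceil8/t\rceil\le9/t$.
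\end{itemize}
Then \eqref{eq:count} holds, because $1+\int_{1/r}^1 18L\,t^{-1}dt=1+18L^2\log2\le14L^2$.

Write $f=\E a$ for a random element $a$ of $\cV$, and build $h_t\in\cH_t$ from independent copies of $a$. Fix $x\in\cM$ and put
\[
v(x)=\E|a(x)|^2\le1,\qquad p_t(x)=\P\Big(\big|h_t(x)-|f(x)|\big|>\sqrt t\Big).
\]
A random $n$-average $b$ satisfies $\E|b(x)-f(x)|^2\le v(x)/n$. With $n=r$ this gives
\[
\int_0^{1/r}p_t(x)\,dt\le\int_0^\infty\P\big(|b(x)-f(x)|^2>t\big)\,dt\le\frac{v(x)}r .
\]
For $t>1/r$, Chebyshev's inequality shows that each $|b_i(x)|$ misses $|f(x)|$ by more than $\sqrt t$ with probability at most $v(x)/8$. The median misses only if at least $L$ of them do, so
\[
p_t(x)\le\binom{2L-1}{L}\Big(\frac{v(x)}8\Big)^L\le\Big(\frac{v(x)}2\Big)^L\le\frac{v(x)}r .
\]
Hence $\int_0^1p_t(x)\,dt\le2v(x)/r$. Integrating with respect to $\rho$ proves \eqref{eq:approx}, since the minimum there is at most the mean value $\int p_t\,d\rho$.
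\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Apply Lemma~\ref{lem:approx} to the set $\cV$ of the $4N$ functions $\pm\psi_k/K$, $\pm i\psi_k/K$, with $2^{14}s\le r=2^L<2^{15}s$. Put $u=m/(K^2r)$. For large $C_0$, condition \eqref{eq:mK} gives
\begin{equation}\label{eq:u}
u\ge14L^2\log(4N).
\end{equation}
Let $\nu_m=\frac1m\sum_j\delta_{x_j}$ be the empirical measure.

\smallskip\noindent\emph{The good event.}
If $0\le F\le1$, then $e^F\le1+2F$ and $e^{-F}\le1-F/2$. By independence,
\begin{equation}\label{eq:mgf}
\E\, e^{m\int F\,d\nu_m}\le e^{2m\int F\,d\nu},\qquad
\E\, e^{-m\int F\,d\nu_m}\le e^{-\frac m2\int F\,d\nu}.
\end{equation}
The first bound with $F=|\psi_k|^2/K^2$, together with Markov's inequality, shows that
\begin{equation}\label{eq:columns}
\int|\psi_k|^2\,d\nu_m\le3\qquad\text{for all }k,
\end{equation}
except with probability at most $Ne^{-m/K^2}=Ne^{-ru}\le e^{-u}$. Next, let
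\[
\Delta_t=\max_{h\in\cH_t}\Big[\nu\big(h>2\sqrt t\big)-2\nu_m\big(h>2\sqrt t\big)\Big].
\]
The second bound in \eqref{eq:mgf}, applied to indicator functions and summed over $h$, gives $\E e^{m\Delta_t/2}\le|\cH_t|$. By Jensen's inequality in $t$,
\[
\E\exp\int_0^1\Big(\frac m2\Delta_t-\log|\cH_t|\Big)dt\le\int_0^1\frac{\E e^{m\Delta_t/2}}{|\cH_t|}\,dt\le1 .
\]
So the integral in the exponent exceeds $u$ with probability at most $e^{-u}$. When it does not, \eqref{eq:count} and \eqref{eq:u} give
\begin{equation}\label{eq:levels}
\int_0^1\Delta_t\,dt\le\frac{4u}m=\frac4{K^2r}.
\end{equation}
The total failure probability is at most $2e^{-u}<e^{-u/2}\le\exp(-2^{-16}m/(K^2s))$.

\smallskip\noindent\emph{Comparison of level sets.}
Assume \eqref{eq:columns} and \eqref{eq:levels}. By homogeneity it suffices to prove \eqref{eq:lower} when $\|z\|_1=1/2$. Then $\sum_k(|\operatorname{Re}z_k|+|\operatorname{Im}z_k|)\le1$, so $f=K^{-1}\sum_kz_k\psi_k$ lies in the convex hull of the symmetric set $\cV$. In particular $|f|\le1$. Put $\rho=\nu+2\nu_m$. By \eqref{eq:columns}, $\int|a|^2d\rho\le7/K^2$ for all $a\in\cV$.

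For $h\in\cH_t$, let $W$ be the set where $\big|h-|f|\big|>\sqrt t$. Then
\begin{align*}
\nu\big(|f|>3\sqrt t\big)
&\le\nu\big(h>2\sqrt t\big)+\nu(W)\\
&\le2\nu_m\big(h>2\sqrt t\big)+\Delta_t+\nu(W)\\
&\le2\nu_m\big(|f|>\sqrt t\big)+\Delta_t+\rho(W).
\end{align*}
Minimize over $h$ and integrate over $0<t\le1$. By \eqref{eq:levels} and \eqref{eq:approx},
\[
\frac19\int|f|^2\,d\nu\le2\int|f|^2\,d\nu_m+\frac{4+14}{K^2r}.
\]
Multiplying by $9K^2$ and using orthonormality, we obtain $\|z\|_2^2\le\frac{18}m\|\Psi z\|_2^2+\frac{162}r$. Since $\frac{162}{r}\le\frac1{64s}=\frac{\|z\|_1^2}{16s}$, taking square roots gives \eqref{eq:lower}.
\end{proof}

\section{Sparse recovery in the spherical harmonic basis}

It remains to bound the preconditioned harmonics. We start from a version of Bernstein's inequality for Legendre polynomials, and include its classical proof by Sonin's method \cite[Section 7.3]{Sz}.

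\begin{proposition}\label{prop:legendre}
For $\ell\ge0$ and $x\in[-1,1]$ we have $(1-x^2)^{1/4}|P_\ell(x)|\le(\ell+1)^{-1/2}$.
\end{proposition}

\begin{proof}
For $U(\alpha)=(\sin\alpha)^{1/2}P_\ell(\cos\alpha)$, $0<\alpha<\pi$, Legendre's equation reads $U''+qU=0$ with $q=(\ell+\frac12)^2+(2\sin\alpha)^{-2}$. The function $U^2+(U')^2/q$ has derivative $-q'(U'/q)^2$, so it is largest at $\pi/2$. Therefore
\[
U(\alpha)^2\le P_\ell(0)^2+\frac{P_\ell'(0)^2}{\ell^2+\ell+1/2}.
\]
For even $\ell$ the second term vanishes, and \eqref{eq:zero} gives
$P_\ell(0)^2\le\big(\frac12\cdot\frac34\cdots\frac{\ell-1}\ell\big)\big(\frac23\cdot\frac45\cdots\frac\ell{\ell+1}\big)=\frac1{\ell+1}$.
For odd $\ell$ the first term vanishes, and $P_\ell'(0)^2=\ell^2P_{\ell-1}(0)^2\le\ell$. In both cases $U^2\le1/(\ell+1)$.
\end{proof}

This one estimate controls all orders $k$ at once. The idea of transferring bounds from $P_\ell$ to the associated Legendre functions, and estimates of the following type, go back to Loh\"ofer \cite{Lo}; we claim no novelty for this step.

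\begin{proposition}\label{prop:sphere}
For $|k|\le\ell$ and $(\phi,\theta)\in B$ we have $(\sin\phi)^{1/2}\,|Y_\ell^k(\phi,\theta)|^2\le\frac1\pi\sqrt{\ell+1}$.
\end{proposition}

\begin{proof}
The modulus of $Y_\ell^k$ does not depend on $\theta$, and we may assume $0<\phi<\pi$. For the two points $(\phi,\theta)$ and $(\phi,0)$, the addition theorem \eqref{eq:addition} becomes
\[
\sum_{k=-\ell}^\ell|Y_\ell^k(\phi,0)|^2e^{ik\theta}=\frac{2\ell+1}{4\pi}P_\ell(w),\qquad w=\cos^2\phi+\sin^2\phi\,\cos\theta .
\]
Since $1-w=(1-\cos\theta)\sin^2\phi$ and $1+w\ge1+\cos\theta$, we have $1-w^2\ge\sin^2\phi\,\sin^2\theta$. Taking the $k$th Fourier coefficient and applying Proposition~\ref{prop:legendre}, we find
\[
|Y_\ell^k(\phi,0)|^2\le\frac{2\ell+1}{8\pi^2}\int_0^{2\pi}|P_\ell(w)|\,d\theta
\le\frac{\sqrt{\ell+1}}{4\pi^2\sqrt{\sin\phi}}\int_0^{2\pi}\frac{d\theta}{\sqrt{|\sin\theta|}} .
\]
The last integral is at most $4\int_0^{\pi/2}(2\theta/\pi)^{-1/2}d\theta=4\pi$.
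\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The $N$ functions $Q_\ell^k=\pi(2\sin\phi)^{1/2}Y_\ell^k$, $|k|\le\ell<D$, are orthonormal for the uniform probability measure $d\phi\,d\theta/(2\pi^2)$ on $B$. Their sampling matrix is $\Psi=\sqrt2\,\pi\A\Phi$. Since $\sin\phi\le(\sin\phi)^{1/2}$, Proposition~\ref{prop:sphere} gives
\[
|Q_\ell^k|^2\le2\pi\sqrt D=2\pi N^{1/4}=:K^2 .
\]
By Theorem~\ref{thm:lower}, the bound \eqref{eq:lower} holds with the stated probability if we take $C=2\pi C_0$ and $\gamma=2^{-17}/\pi$. This event does not depend on $g$, $\eta$ or $\varepsilon$.

Since $\|\A\eta\|_2\le\sqrt m\,\varepsilon$, the vector $c$ is feasible for \eqref{eq:l1}. Hence $\|\widehat c\|_1\le\|c\|_1$ and $\|\Psi(\widehat c-c)\|_2\le2\sqrt2\,\pi\sqrt m\,\varepsilon$. Lemma~\ref{lem:recovery} now gives \eqref{eq:error}, because $20\sqrt2\,\pi<89$.
\end{proof}

\begin{thebibliography}{99}\itemsep0pt

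\bibitem{Bo} J.~Bourgain. An improved estimate in the restricted isometry problem. In \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Math.\ 2116, pages 65--70. Springer, 2014.

\bibitem{BDJR} S.~Brugiapaglia, S.~Dirksen, H.~C. Jung, and H.~Rauhut. Sparse recovery in bounded Riesz systems with applications to numerical methods for PDEs. arXiv:2005.06994, 2020.

\bibitem{BDWZ} N.~Burq, S.~Dyatlov, R.~Ward, and M.~Zworski. Weighted eigenfunction estimates with applications to compressed sensing. arXiv:1111.2383, 2011.

\bibitem{BIK} W.~Burstein, A.~Iosevich, and B.~Krause. Fourier ratio and restricted isometry via entropic descent. arXiv:2609.22568, 2026.

\bibitem{FR} S.~Foucart and H.~Rauhut. \emph{A Mathematical Introduction to Compressive Sensing}. Birkh\"auser, 2013.

\bibitem{HS} U.~Haagerup and H.~Schlichtkrull. Inequalities for Jacobi polynomials. arXiv:1201.0495, 2012.

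\bibitem{HR} I.~Haviv and O.~Regev. The restricted isometry property of subsampled Fourier matrices. arXiv:1507.01768, 2015.

\bibitem{KM} V.~Koltchinskii and S.~Mendelson. Bounding the smallest singular value of a random matrix without concentration. \emph{Int. Math. Res. Not.}, 2015(23):12991--13008, 2015.

\bibitem{Kr} I.~Krasikov. On the Erd\'elyi--Magnus--Nevai conjecture for Jacobi polynomials. \emph{Constr. Approx.}, 28:113--125, 2008.

\bibitem{Lo} G.~Loh\"ofer. Inequalities for the associated Legendre functions. \emph{J. Approx. Theory}, 95:178--193, 1998.

\bibitem{Mu} C.~M\"uller. \emph{Spherical Harmonics}. Lecture Notes in Math.\ 17. Springer, 1966.

\bibitem{NY} A.~S. Nemirovsky and D.~B. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.

\bibitem{Pi} G.~Pisier. Remarques sur un r\'esultat non publi\'e de B.~Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle 1980--1981}, Exp.~5. \'Ecole Polytechnique, 1981.

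\bibitem{Ra} H.~Rauhut. Compressive sensing and structured random matrices. In \emph{Theoretical Foundations and Numerical Methods for Sparse Recovery}, pages 1--92. De Gruyter, 2010.

\bibitem{RW} H.~Rauhut and R.~Ward. Sparse recovery for spherical harmonic expansions. arXiv:1102.4097, 2011.

\bibitem{RV} M.~Rudelson and R.~Vershynin. On sparse reconstruction from Fourier and Gaussian measurements. \emph{Comm. Pure Appl. Math.}, 61:1025--1045, 2008.

\bibitem{Sz} G.~Szeg\H{o}. \emph{Orthogonal Polynomials}. Amer. Math. Soc., 4th edition, 1975.

\end{thebibliography}

\end{document}
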